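# Exponential convergence of a self-adaptive population on every strictly unimodal function of one variable, for bounded mutations and sufficiently many offspring per parent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the evolutionary algorithm on the real line in which each of $N$ parents carries its own step size and produces $M$ offspring, and the best $N$ offspring survive. Semenov and Terkel (2003) obtained exponential convergence for $N=1$ and $f(x)=-|x|$, using inequalities checked by simulation. For large $M$ we give an analytic proof for every $N$ and every strictly unimodal function, which may be asymmetric and discontinuous. The mutation of the position has a bounded, symmetric, unimodal density with compact support. The step size is multiplied by $e^{\vartheta}$, where $\vartheta$ is bounded and is positive with positive probability. For each $0<c<c_*=-E(\vartheta e^{-\vartheta})/E(e^{-\vartheta})$ there is an $M_0$, independent of $N$ and of the function, such that for $M\ge M_0$ all errors and step sizes are almost surely $O(e^{-ct})$. The constant $c_*$ cannot be increased. For one parent and uniformly distributed mutations, with a sufficiently narrow range of $\vartheta$, we prove exponential convergence on the same class for every $M\ge3$.

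**Keywords**

Self-adaptation, Population, Unimodal function, Stochastic Lyapunov function, Convergence velocity.

## 1 Population algorithm with self-adaptation

In a self-adaptive algorithm the step size is inherited and mutated, and selection reaches it only through the positions that it generates (Schwefel, 1995; Beyer, 1995). Semenov and Terkel (2003) formulated such an algorithm for a population of $N$ individuals and for the class of unimodal functions. They analyzed it for one individual and one function. We treat all $N$ and the whole strictly unimodal class, provided that each parent has enough offspring.

Call $f:\mathbb R\to\mathbb R$ *unimodal* if it is strictly increasing on $(-\infty,x_f]$ and strictly decreasing on $[x_f,\infty)$. After a translation, $x_f=0$. At time $t$ the population consists of pairs $(x_{t,n},\sigma_{t,n})$, $n=1,\dots,N$, with $\sigma_{t,n}>0$. The initial population is deterministic and arbitrary.

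REPLICATION. Every individual $(x,\sigma)$ has $M$ offspring $(x',\sigma')$, where
$$\sigma'=\sigma e^{\vartheta},\qquad x'=x+\sigma'\xi. \tag{1.1}$$
All copies of $\vartheta$ and $\xi$ are independent. The step size is mutated first, as in formula (4.1) of Semenov and Terkel.

SELECTION. The $N$ offspring with the largest values of $f(x')$ survive. Ties have probability zero.

This is an $(N,NM)$ evolution strategy without recombination. Throughout, $|\vartheta|\le a$. The density $h$ of $\xi$ is even, bounded, nonincreasing on $[0,\infty)$ and positive exactly on $(-1,1)$. We put $h_0=h(0)=h(0+)$ and
$$c_*=-\frac{E(\vartheta e^{-\vartheta})}{E(e^{-\vartheta})},\qquad R_t=\max_n\,(|x_{t,n}|+\sigma_{t,n}).$$
Our main assumption is
$$P(\vartheta>0)>0\quad\text{and}\quad c_*>0. \tag{1.2}$$
It holds for every nondegenerate $\vartheta$ with mean zero. If $\vartheta$ is uniform on $[-a,a]$, then $c_*=a\coth a-1$. Semenov and Terkel use uniform $\xi$ and $\vartheta$ with $a=2$, which gives $c_*\approx1.07$.

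Theorem 4.1 states that under (1.2), for $0<c<c_*$ and $M\ge M_0$, we have $R_t=O(e^{-ct})$ almost surely (a.s.). The threshold $M_0$ depends only on $c$ and on the mutation laws. A fixed selection ratio therefore serves all population sizes and all unimodal functions. Theorem 4.2 gives exponential convergence for all $M\ge3$ when $N=1$, both laws are uniform and $a$ is small.

Two difficulties are absent for one parent on $-|x|$. First, a well placed parent with a tiny step size may have all its offspring selected for about $\log_MN$ generations. During that time selection does not correct their step sizes. Second, $f$ may prefer distant points on one side of the optimum to nearby points on the other, so a fitter point need not be closer.

## 2 Convergence Theory

The rigorous results on continuous self-adaptation closest to ours concern one parent. DeLaurentis et al. (2002) proved convergence of a variant with discrete mutations on symmetric unimodal functions, and Hart and DeLaurentis (2003) treated a related algorithm on separable problems. Auger (2005) proved log-linear convergence or divergence on the one-dimensional sphere, leaving the sign of the rate to simulation.

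The Markov chain method of that paper was extended to scaling-invariant functions by Auger and Hansen (2016) and Touré et al. (2023). For a strategy with one mean and one step size, Gissler (2026) determined the sign on quadratics, for a small learning rate and large damping, and deduced local convergence near smooth nondegenerate minima. Elitist strategies with success rules were analyzed by Jägersküpper and Witt (2005), Akimoto et al. (2018) and Morinaga et al. (2022). These works allow Gaussian mutations and higher dimensions, which we do not. We know of no earlier proof of exponential convergence for (1.1) with $N>1$, even on $-|x|$, or on all unimodal functions, even with $N=1$.

Like Semenov and Terkel, we study a pair of processes, the second of which indicates whether the first can make progress. Let $E^t$ and $P^t$ denote conditioning on the history up to time $t$.

DEFINITION 2.1. *Let $U_t>0$ and $G_t\in\{0,1,\dots\}$ be adapted processes with deterministic initial values. They satisfy the contraction condition with constants $0<\ell<1<L$ and $\varepsilon>0$ if*

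1. *$E^tU_{t+1}\le LU_t$ always, and $E^tU_{t+1}\le\ell U_t$ on $\{G_t=0\}$;*
2. *$E^tL^{2(G_{t+1}-G_t)}$ is at most $1+\varepsilon$ on $\{G_t=0\}$ and at most $L^{-2}+\varepsilon$ on $\{G_t\ge1\}$.*

PROPOSITION 2.1. *Assume the contraction condition and put $r=\max\{\ell(1+\varepsilon),L^{-1}+L\varepsilon\}$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$U_t\le\delta^{-2}L^{2G_0}U_0\,r^t\quad\text{for all }t.$$

PROOF: Let $W_t=U_t^{1/2}L^{G_t}$. The Cauchy–Schwarz inequality gives
$$E^tW_{t+1}\le L^{G_t}(E^tU_{t+1})^{1/2}\big(E^tL^{2(G_{t+1}-G_t)}\big)^{1/2}\le r^{1/2}W_t.$$
Hence $r^{-t/2}W_t$ is a nonnegative supermartingale. By the maximal inequality (Neveu, 1975), it ever exceeds $W_0/\delta$ with probability at most $\delta$. Finally, $U_t\le W_t^2$. □

We also use Chernoff's bound: a sum of independent indicators with mean at least $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

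## 3 Control of Small Step Sizes

In this section we construct $G_t$, assuming (1.2). For an individual put $z=|x|/\sigma$. A large $z$ means that the step size is too small. We allow $z$ to grow in proportion to the individual's rank on its side of the optimum. An offspring with a small step is overtaken by many others, so its rank grows faster than its $z$.

Fix $q\in(1,3/2]$ such that $P(\vartheta\ge2\ln q)>0$ and $P(\vartheta\le-2\ln q)>0$. Then $e^a\ge q^2$. Put
$$Z=(q-1)e^{-a},\qquad D=q(e^a+1).$$
Choose an integer $m\ge1$ with
$$2e^{2a}q^{-m-1}\le(q^2-1)Z/2. \tag{3.1}$$
For $i\ge0$ let $y_i=q^{i+1}$ and $Z_i=Z(4e^a)^{-\max(m-i,0)}$.

DEFINITION 3.1. *For $\zeta>0$, the right $\zeta$-queue lists the individuals with $x>0$ and $z\ge\zeta$ by increasing $|x|$, with ties ordered by index. The left $\zeta$-queue is defined likewise. A population is $(y,\zeta)$-regular if, for every $k$, the $k$-th member of each $\zeta$-queue has $z\le yk$. Its stall index $G$ is the least integer $g\ge0$ such that it is $(y_i,Z_i)$-regular for all $i\ge g$.*

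Regularity is automatic when $y_i\ge\max_nz_n$. Hence
$$G\le\log_q(1+\max_nz_n). \tag{3.2}$$

PROPOSITION 3.1. *Assume (1.2). There are $p_0,C_1>0$, depending only on the mutation laws, with the following property. For $M\ge2D/p_0$, every $N$, every unimodal $f$ and every $t$, there is a random integer $J\ge0$ such that*
$$P^t(J=j)\le2(m+1)e^{-p_0Mj/8}\qquad(j\ge1),$$
$$G_{t+1}\le\max(G_t-1,0)\ \text{ if }J=0,\qquad G_{t+1}\le G_t+C_1J\ \text{ if }J\ge1.$$

PROOF:

1). *Strong offspring.* Let $i\ge1$. For a member $(x,\sigma)$ of a $Z_i$-queue put
$$\beta=\max\{z,y_{\min(i,m+1)}\}/q.$$
Call its offspring *$i$-strong* if it lies on the same side of $0$ and satisfies
$$z'\ge Z_{i-1},\qquad |x'|<|x|\,\frac{\beta}{1+\beta}.$$
The queues and this definition are the same for all $i\ge m+1$.

We bound the probability of being strong from below. By symmetry take $x>0$ and write $x'=x-\sigma'\xi$. With $u=ze^{-\vartheta}$, the offspring is $i$-strong whenever
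$$\frac{u}{1+\beta}<\xi<\min\{1,u-Z_{i-1}\}. \tag{3.3}$$
We have $\beta\ge\max(z/q,1)$. On the event $\vartheta\ge2\ln q$, the left end of (3.3) is therefore at most $\min(1/q,u/2)$. There are three cases.

- If $i\le m$, then $u\ge Z_ie^{-a}=4Z_{i-1}$. On that event the interval has length at least $\min(1-1/q,Z_0)$.
- If $i>m$ and $z\ge2e^a$, the right end is $1$. On that event the length is at least $1-1/q$.
- If $i>m$ and $z<2e^a$, use the event $\vartheta\le-2\ln q$ instead. On it $q^2Z\le u\le2e^{2a}$, and $\beta\ge q^{m+1}$. The right end is at least $(q^2-1)Z$, and by (3.1) the left end is at most half of this.

A subinterval of $(0,1)$ of length $l$ contains $\xi$ with probability at least $P(\xi>1-l)>0$. Thus each offspring of a queue member is $i$-strong with probability at least some $p_0>0$.

Say that there is a *shortfall at $j$* if, for some $1\le i\le m+1$, a $Z_i$-queue has at least $j$ members and its first $j$ members have fewer than $Dj$ $i$-strong offspring in total. Let $J$ be the largest such $j$, or $0$ if there is none. Chernoff's bound gives the stated estimate for $J$.

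2). *Overtaking.* Suppose that the population at time $t$ is $(y_i,Z_i)$-regular, where $i\ge1$. Let $y\ge y_{i-1}$, and suppose that the $r$-th member $(x',\sigma')$ of a new $Z_{i-1}$-queue has $z'>yr$.

Since $z'>q>1$, its parent $(x,\sigma)$ lies on the same side of $0$. Also $z'\le e^az+1$, so $z>Z\ge Z_i$. The parent therefore has some rank $k$ in the old $Z_i$-queue, and
$$yr<z'\le e^ay_ik+1\le Dy_{i-1}k. \tag{3.4}$$
From $|x|\le|x'|+\sigma'$ we get $|x'|\ge|x|z'/(1+z')$.

Let $j$ be an integer with
$$J<j\le k,\qquad y_{i-1}j\le yr. \tag{3.5}$$
Each of the first $j$ members of the old queue lies within $|x|$ of $0$ and has $\beta\le y_{i-1}j<z'$. Their $i$-strong offspring thus lie strictly between $0$ and $x'$. They are fitter than $x'$, so they survive and precede it in the new queue. There is no shortfall at $j$, so
$$r>Dj. \tag{3.6}$$

3). *The case $J=0$.* Take any $i\ge\max(G_t,1)$ and $y=y_{i-1}$. If a member as in 2) existed, then $j=\min(k,r)$ would satisfy (3.5). But (3.4) and $D>1$ give $r<Dj$, contrary to (3.6). The new population is therefore $(y_{i-1},Z_{i-1})$-regular for all these $i$.

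4). *The case $J\ge1$.* Take $i=\max(G_t,m+1)$ and $y=2DJy_{i-1}$. If a member as in 2) existed, then $j=2Jr$ would satisfy (3.5) by (3.4), and (3.6) would be false. So the new population is $(y,Z)$-regular. It follows that
$$G_{t+1}\le i+\log_q(2DJ)\le G_t+m+1+\log_q(2DJ)\le G_t+C_1J$$
for a suitable $C_1$. □

A related device, a rank-dependent profile with Chernoff bounds summed over ranks, is used by Lengler and Ravi (2026) for fitness values in a model without step sizes.

## 4 Convergence of the Population Algorithm with Self-Adaptation

We first replace balls around the optimum by intervals adapted to $f$.

PROPOSITION 4.1. *For every unimodal $f$ and $w>0$ there is a closed interval $I_w\ni0$ of length $w$ whose interior points are fitter than all points outside it.*

PROOF: The function $f(-v)-f(w-v)$ is strictly decreasing on $[0,w]$ and positive at $0$. Let $u$ be the supremum of the $v\in[0,w]$ at which it is nonnegative, and put $I_w=[-u,w-u]$.

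Let $y$ be interior and $y'$ exterior. Only the case of opposite signs needs proof. If $y<0<y'$, then $f(y)>f(-v)>f(w-v)>f(y')$ for $v$ slightly below $u$. If $y'<0<y$, then $f(y)>f(w-v)>f(-v)>f(y')$ for $v$ slightly above $u$. □

Consequently, a.s., if $I_w$ contains at least $N$ offspring then it contains all survivors. Otherwise all offspring in it survive.

Assume (1.2) and fix $0<c<c_1<c_*$. Since $-c_*$ is a weighted mean of $\vartheta$, we have $P(\vartheta\le-c_1)>0$. Put
$$\gamma=Ee^{-\vartheta},\qquad\gamma_p=\gamma^{-1}Ee^{(p-1)\vartheta},\qquad\kappa=e^{-c_1}.$$
As $p\to0$, $\ln\gamma_p=-c_*p+o(p)$. Fix $p\in(0,1)$ such that $\gamma_p<\lambda:=\kappa^p$. Define
$$H=M^{1/5},\qquad\Phi=\frac1N\sum_n\Big[\sigma_n^p+\Big(\frac{M|x_n|}{H}\Big)^p\Big],\qquad s=\frac{\Phi^{1/p}}M.$$
The summand of an offspring is at most $2e^aM$ times that of its parent, and each parent has $M$ offspring. Hence
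$$\Phi_{t+1}\le L\Phi_t,\qquad L=2e^aM^2. \tag{4.1}$$
In this section $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$. They are uniform in $N$, $f$ and the population.

Call an individual *far* if $|x|>H^2s$. Any other individual is *wide* if $\sigma\ge e^aH^3s$, and *narrow* otherwise. The summand of a far individual exceeds $H^p\Phi$, so at most $NH^{-p}$ individuals are far.

PROPOSITION 4.2. *If no individual is narrow at time $t$, then $E^t\Phi_{t+1}\le(\gamma_p+o(1))\Phi_t$.*

PROOF: We condition on time $t$ throughout. Let $I=I_{Hs}$. Let $N_w=(1-o(1))N$ be the number of wide parents, and let $\sum_w$ denote summation over them. Convexity of $u^{-1/p}$ gives
$$B:=\sum\nolimits_w\sigma_n^{-1}\ge N_w(N\Phi/N_w)^{-1/p}=(1-o(1))\frac N{Ms}. \tag{4.2}$$

1). *Selection probabilities.* Let $\pi(y)$ be the probability that fewer than $N$ offspring are fitter than $y$. Let $\pi_i(y)$ be the same probability with offspring $i$ left out. Put $T=\int_I\pi(y)\,dy$.

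Given $\sigma'$, the density of $x'$ is at most $h_0/\sigma'$. For $H\ge2$, an offspring of a far or wide parent can lie in $I$ only with $\sigma'\ge H^2s/2$. Thus $P(x_i'\in I)\le2h_0/H$. By independence and Proposition 4.1, for interior points $y$ of $I$,
$$(1-2h_0/H)\,\pi_i(y)\le\pi(y)\le\pi_i(y).$$
Offspring $i$, placed at $y$, survives with probability $\pi_i(y)$. Hence, for any measurable $\psi\ge0$,
$$E\big[\psi(\sigma_i');\ i\text{ survives},\ x_i'\in I\big]\le(1+o(1))\,h_0T\,E\big[\psi(\sigma_i')/\sigma_i'\big]. \tag{4.3}$$

For a wide parent and $y\in I$ we have $|y-x|/\sigma'\le2/H$. The density at $y$ is then $(1-o(1))h_0/\sigma'$, so each of its offspring survives with probability at least $(1-o(1))h_0\gamma T/\sigma$. Exactly $N$ offspring survive. With (4.2) this yields
$$Mh_0\gamma TB\le(1+o(1))N,\qquad T=O(s). \tag{4.4}$$

2). *Step sizes of survivors in $I$.* By (4.3) and (4.4), the expected sum of $\sigma'^p$ over those with wide parents is at most
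$$(1+o(1))\,\gamma_pN\,\frac{\sum_w\sigma_n^{p-1}}{\sum_w\sigma_n^{-1}}\le(1+o(1))\,\gamma_p\frac N{N_w}\sum\nolimits_w\sigma_n^p\le(\gamma_p+o(1))N\Phi.$$
The first inequality is Chebyshev's sum inequality for the oppositely ordered numbers $\sigma_n^p$ and $\sigma_n^{-1}$.

For those with far parents, (4.3) gives $E\sum\sigma'=O(NH^{-p}MT)=o(NMs)$. There are at most $N$ terms, so
$$E\sum\sigma'^p\le N^{1-p}\Big(E\sum\sigma'\Big)^p=o(N\Phi).$$

3). *Positions of survivors in $I$.* If $x'\in I$ survives, every point between $0$ and $x'$ lies in $I$ and is beaten by fewer than $N$ offspring. The expected measure of the set of such points of $I$ is $T$. So the largest $|x'|$ among survivors in $I$ has mean at most $T$. Their position terms have expected sum at most $N(MT/H)^p=o(N\Phi)$.

4). *Survivors outside $I$.* They exist only if $I$ contains fewer than $N$ offspring. By (4.2), the expected number of offspring in $I$ is at least $(1-o(1))h_0\gamma HN$. For large $M$, Chernoff's bound and (4.1) show that this event contributes at most $Le^{-h_0\gamma H/16}\Phi=o(\Phi)$ to $E^t\Phi_{t+1}$. □

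When a narrow individual is present, we follow a growing subpopulation over several generations, as in level-based analysis (Corus et al., 2018; Case and Lehre, 2020).

Suppose that $G_\tau=0$ and that some individual is narrow at time $\tau$. Freeze $s=s_\tau$. A *seed of stage $0$* is an individual with
$$z\le q,\qquad\sigma\le H^3s/Z_0.$$
Such a seed exists at time $\tau$. If the narrow individual has $z<Z_0$, it is a seed, because $e^a\le1/Z_0$. Otherwise it belongs to a $Z_0$-queue. The first member of that queue has $|x|\le H^2s$ and, since $G_\tau=0$, it has $Z_0\le z\le q$. That member is a seed.

For $j\ge1$, a *seed of stage $j$* is an individual with
$$z\le Z,\qquad\sigma\le e^a\kappa^{j-1}H^3s/Z_0.$$
Put $w_j=\kappa^js/H$.

DEFINITION 4.1. *A run starts at time $\tau$ if no earlier run is continuing, $G_\tau=0$, and some individual is narrow. Its $j$-th step leads from time $\tau+j-1$ to time $\tau+j$ and has one of three outcomes.*

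- *(a) $I_{w_j}$ contains at least $N$ offspring. The run ends.*
- *(b) $I_{w_j}$ contains fewer than $N$ offspring, at least $2^j$ of which are seeds of stage $j$. The run continues.*
- *(c) Neither holds. The run ends.*

*After outcome (b) put $U_{\tau+j}=\lambda^j\Phi_\tau$. At all other times put $U_t=\Phi_t$.*

In outcome (b) the seeds survive. Step $j$ therefore always begins with at least $2^{j-1}$ seeds of stage $j-1$. Outcome (b) also forces $2^j<N$, so (4.1) gives, at all times,
$$\Phi_t\le(L/\lambda)^{\log_2N}U_t. \tag{4.5}$$

PROPOSITION 4.3. *If the transition from $t$ to $t+1$ is step $j$ of a run, then $E^tU_{t+1}\le(\lambda+o(1))U_t$, uniformly in $j$.*

PROOF: We have $U_t=\lambda^{j-1}\Phi_\tau$. Consider an offspring of a seed $(x,\sigma)$ of stage $j-1$. Require $\vartheta\ge2\ln q$ if $j=1$, and $\vartheta\le-c_1$ if $j\ge2$. Then $\sigma'$ satisfies the bound for stage $j$. Moreover $|x|\le\sigma'/q$. For $j=1$ this follows from $z\le q$. For $j\ge2$ it follows from $Ze^a=q-1\le1/q$.

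Since $Z\le(q-1)/q^2$, we have $Z+1/q<1$. On $[-Z\sigma',Z\sigma']$ the density of $x'$ is therefore at least $h(Z+1/q)/\sigma'>0$. This interval meets $I_{w_j}$ in length at least $\min(Z\sigma',w_j)$, and $w_j/\sigma'\ge\kappa Z_0e^{-a}H^{-4}$. So the offspring is a seed of stage $j$ lying in $I_{w_j}$ with probability at least $p_1H^{-4}$, where $p_1>0$ depends only on the laws and $c_1$.

The expected number of such offspring is at least $p_12^{j-1}H$. If $p_1H\ge4$, outcome (c) thus has probability at most $e^{-p_1jH/8}$. On that outcome $U_{t+1}\le L^j\Phi_\tau$.

Every offspring satisfies $E^t[\sigma';\,x'\in I_{w_j}]\le h_0w_j$. In outcome (a) all survivors lie in $I_{w_j}$. By concavity of $u^p$,
$$E^t[\Phi_{t+1};\text{(a)}]\le(h_0Mw_j)^p+(Mw_j/H)^p=O(H^{-p})\,\lambda^j\Phi_\tau.$$
Adding the three outcomes,
$$E^tU_{t+1}\le\lambda U_t\Big[1+O(H^{-p})+\big(Le^{-p_1H/8}/\lambda\big)^j\Big].$$
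The bracket is $1+o(1)$ uniformly in $j\ge1$. □

THEOREM 4.1. *Let the bounded mutation laws of Section 1 satisfy (1.2), and let $0<c<c_*$. There is an $M_0$, depending only on $c$ and these laws, with the following property. For every $M\ge M_0$ there is a $K$, depending only on $M$, $c$ and the laws, such that for every $N\ge1$, every unimodal $f$, every initial population and every $\delta\in(0,1)$,*
$$P\left\{R_t\le\Big(\frac{2N(1+\bar z)}{\delta}\Big)^KR_0\,e^{-ct}\ \text{ for all }t\ge0\right\}\ge1-\delta,$$
*where $\bar z=\max_n|x_{0,n}|/\sigma_{0,n}$. In particular, $R_t=O(e^{-ct})$ a.s.*

PROOF: Fix $\ell\in(\lambda,e^{-pc})$. For large $M$, part 1 of Definition 2.1 holds during runs by Proposition 4.3. Outside runs it follows from (4.1) and Proposition 4.2, because there $G_t=0$ implies that no individual is narrow. Proposition 3.1 gives part 2 with
$$\varepsilon=2(m+1)\sum_{j\ge1}\big(L^{2C_1}e^{-p_0M/8}\big)^j.$$
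Since $L=2e^aM^2$, both $L^{-1}$ and $L\varepsilon$ tend to $0$. Hence $r\le e^{-pc}$ in Proposition 2.1 once $M\ge M_0$. None of these requirements involves $N$ or $f$.

By that proposition and (4.5), with probability at least $1-\delta$,
$$\Phi_t\le(L/\lambda)^{\log_2N}\delta^{-2}L^{2G_0}\Phi_0\,e^{-pct}\quad\text{for all }t.$$
It remains to insert (3.2), $\Phi_0\le2(MR_0)^p$ and $R_t\le2(N\Phi_t)^{1/p}$. □

COROLLARY 4.1. *Let $\xi$ be uniform on $[-1,1]$ and $\vartheta$ uniform on $[-2,2]$. There is an absolute constant $M_0$ such that $R_t=O(e^{-1.07t})$ a.s. for all $M\ge M_0$, all $N$ and all unimodal $f$.*

The next statement shows that neither part of (1.2) can be dropped if $R_t$ is to decay exponentially, and that Theorem 4.1 fails for $c>c_*$.

PROPOSITION 4.4. *Let $N=1$, let $M$ and the unimodal function be arbitrary, and do not assume (1.2). Then $\liminf t^{-1}\ln\sigma_t\ge-c_*$ a.s. If $c_*>0$ but $P(\vartheta>0)=0$, then $P(x_t\to0)<1$ whenever $|x_0|/\sigma_0$ is large enough.*

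PROOF: Condition on the positions of all offspring, which determine the survivor. Let $u=(x'-x)/\sigma$ be its normalized step. The conditional law of its $\vartheta$ is proportional to $h(ue^{-\vartheta})e^{-\vartheta}P(d\vartheta)$. The first factor is nondecreasing in $\vartheta$, so the conditional mean is at least $-c_*$. The strong law for martingales with bounded increments gives the first claim.

In the second case $\vartheta\le0$ a.s., and $P(\vartheta\le-b)>0$ for some $b>0$. All $M$ offspring have $\vartheta\le-b$ with a fixed positive probability, so $E\sigma_t$ decreases geometrically. The expected total distance travelled is then at most a constant times $\sigma_0$, and Markov's inequality applies. □

For one parent and a narrow range of $\vartheta$, three offspring are enough.

THEOREM 4.2. *There is an absolute constant $a_0>0$ with the following property. Let $N=1$, let $\xi$ be uniform on $[-1,1]$, and let $\vartheta$ be uniform on $[-a,a]$ with $0<a\le a_0$. Then for every $M\ge3$, every unimodal $f$ and every initial state,*
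$$\limsup_{t\to\infty}t^{-1}\ln R_t\le-a^2/70\quad\text{a.s.}$$

PROOF: We use a function of the same shape as (4.5) of Semenov and Terkel:
$$V=2\ln\rho-\ln\sigma,\qquad\rho=\sigma+k\sigma\varphi(|x|/\sigma). \tag{4.6}$$
Appendices 1 and 2 supply $k>0$ and a nonnegative Lipschitz function $\varphi$, eventually affine with positive slope, such that
$$E^tV_{t+1}\le V_t-a^2/70. \tag{4.7}$$
Appendix 2 covers all $M$ above an absolute constant, and Appendix 1 covers each of the finitely many remaining values. The increments of $V$ are bounded, so the strong law gives $\limsup V_t/t\le-a^2/70$. Finally, $e^V\ge\rho$, and $\rho$ is at least a positive constant times $|x|+\sigma$. □

Here $c_*\le a^2/3$, so by Proposition 4.4 the order $a^2$ is exact.

## 5 Concluding Remarks

1. The velocity in Theorem 4.1 is measured per generation. Per function evaluation it is $c/(NM)$. As for Fibonacci search, the guarantee is the same on the whole unimodal class, and here no interval containing the optimum has to be known.

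2. Every estimate uses $f$ in one generation only. Both theorems remain true if the unimodal function is chosen anew before each generation, depending on the past, provided that its maximizer stays fixed.

3. We have not computed $M_0$ or $a_0$, and the proof gives a large $M_0$. In particular, the case $a=2$, $M=3$ simulated by Semenov and Terkel is not shown to fall under either theorem. Gaussian mutations and higher dimensions are also outside our results, since the overtaking argument uses $|\xi|\le1$ and the order of the real line.

## Appendix 1

**Notation for both appendices.** By scaling and reflection take $\sigma=1$ and $x=z\ge0$. Let $Y=e^\vartheta\xi$ and $v=E\vartheta^2=a^2/3$. Hats mark the selected offspring, and $X=|z+\hat Y|$. The law of $(\hat\vartheta,\hat Y)$ has density $w(Y)$ with respect to that of $(\vartheta,Y)$, where
$$w(u)=M\,P\{f(z+Y)<f(z+u)\}^{M-1}.$$

The density of $Y$ is at least $1/2$ on $[-e^{-a},e^{-a}]$. Thus $P(|Y|>e^{-a})\le a$, and $Y$ is within total variation distance $a$ of the uniform law on $[-1,1]$. An interval of length $l$ in its support has probability at least $l/2-O(a)$.

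With $\eta=1/\rho\in(0,1]$ and $\Delta=\rho'-\rho$, the increment of (4.6) is
$$V'-V=2\ln(1+\eta\Delta)-\hat\vartheta. \tag{A.1}$$

In this appendix $M\ge3$ is fixed, $a\to0$, and the constants in $O(\cdot)$ depend only on $M$.

1). *The selected step size.* Let $W(u)=\frac1{2u}\int_{-u}^uw$ and $\bar w(u)=(w(u)+w(-u))/2$. The law of $\hat\vartheta$ has density $W(e^\vartheta)$ with respect to that of $\vartheta$. This density has mean $1$, and its derivative in $\vartheta$ is $\bar w-W=O(1)$ almost everywhere. It therefore equals $1+O(a)$, and
$$E\hat\vartheta^2=v+O(a^3),\qquad E\hat\vartheta=E\Big[\vartheta\int_0^\vartheta(\bar w(e^t)-1)\,dt\Big]+O(a^3).$$

Let $e^{-a}\le u\le e^a$. The less fit of the points $z\pm u$ is beaten by all points between them, so its weight $w$ is $O(a)$. If $z\le1$, the other point is beaten by the segment joining it to $0$, which has probability at least $(1-z)/2-O(a)$. Hence $\bar w(u)\le g(z)+O(a)$, where
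$$g(z)=\frac M2\Big(\frac{1+\min(z,1)}2\Big)^{M-1}.$$
For $z>2$, $f$ is monotone on the support and $\bar w(u)=M/2+O(a)$. With $\mu=M/2-1$ we obtain
$$E\hat\vartheta\le v(g(z)-1)+O(a^3),\qquad E\hat\vartheta=v\mu+O(a^3)\ \text{ if }z>2. \tag{A.2}$$

2). *The selected position.* Put $k=v/2$ and $C=M(M-1)/4$. Let $\varphi=g$ on $[0,1]$ and $\varphi(z)=M/2+C(z-1)$ for $z\ge1$. Let $Q$ be the minimum of $M$ independent uniform variables on $[0,1]$.

Suppose first that $Y$ is exactly uniform on $[-1,1]$. The probability mass of the points fitter than the survivor then has the law of $Q$. For $z\le1$ this mass is at least $X/2$, and for $z\ge1$ it equals $(X-z+1)/2$. For the true law of $Y$, the total variation bound therefore gives
$$E\varphi(X)-\varphi(z)\le d(z)+O(a),\qquad d(z)=E\varphi\big((z-1)^++2Q\big)-\varphi(z).$$

For $z\ge1$, $d(z)$ is the constant $-C(M-1)/(M+1)$. This is at most $-\mu-1/4$, an inequality equivalent to $(M-3)(M^2-M-1)\ge0$. For all $z$ we have $d(z)+g(z)=E\varphi(2Q)$. Splitting at $Q=1/2$ and using $(1/2+u)(1-u)\le9/16$,
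$$E\varphi(2Q)\le\frac{M^2}4\Big(\frac9{16}\Big)^{M-1}+2^{-M}\Big(\frac M2+\frac C{M+1}\Big)\le\frac{729}{1024}+\frac{15}{64}<\frac{19}{20}, \tag{A.3}$$
since both terms are largest at $M=3$.

3). *The drift.* The derivative of $\sigma\varphi(X/\sigma)$ in $\sigma$ is bounded. Hence
$$\Delta=e^{\hat\vartheta}-1+k(\varphi(X)-\varphi(z))+O(a^3)=\hat\vartheta+O(a^2).$$
Expanding (A.1) to second order gives
$$E(V'-V)\le(2\eta-1)E\hat\vartheta+v\eta(1-\eta)+v\eta\,d(z)+O(a^3).$$
For $z\le2$ we have $\eta=1-O(a^2)$. By (A.2) and (A.3), the bound is at most $-v/20+O(a^3)$. For $z>2$, using $\mu\ge1/2$, it is at most
$$v\big(-\tfrac12+\tfrac54\eta-\eta^2\big)+O(a^3)\le-\tfrac7{64}v+O(a^3).$$
Since $v/20=a^2/60$, inequality (4.7) holds for small $a$.

## Appendix 2

Here all constants are absolute, $a$ is small and $M$ is large. Put
$$b=\min(a,2a^2M)\ge3a^2,\qquad k=20b,\qquad\varphi(z)=(z-1/2)^+.$$

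1). *The selected step size.* Given $\hat Y$, the law of $\hat\vartheta$ is proportional to $e^{-\vartheta}\mathbf 1\{e^\vartheta\ge|\hat Y|\}P(d\vartheta)$. Its mean is nondecreasing in $|\hat Y|$. It equals $-c_*=-a^2/3+O(a^4)$ when $|\hat Y|\le e^{-a}$. Therefore
$$-c_*\le E\hat\vartheta\le-c_*+2a^2\sup_{e^{-a}<|u|\le e^a}w(u),\qquad E\hat\vartheta\le b. \tag{A.4}$$
If $z\le0.6$, the segment from $0$ to $z+u$ has probability at least $1/6$ for these $u$. The supremum is then at most $M(5/6)^{M-1}$.

If $z>2$, then $\hat Y$ is the least of the $M$ steps. So $P(|\hat Y|\le u)=A^M-(1-A)^M$, where $A=P(Y\ge-u)\ge1/2$. This expression is nonincreasing in $M$, so $E\hat\vartheta$ is nondecreasing in $M$. By (A.2) for $M=3$, we get $E\hat\vartheta\ge a^2/7$.

2). *The selected position.* The event $F=\{X>(z-1)^++0.4\}$ has probability at most $2(5/6)^M$. Indeed, for $z\le1$ it requires one of $(0,0.4)$ and $(-0.4,0)$ to lie in the support of $z+Y$ and contain no offspring. For $z>1$ it requires $(z-1,z-0.6)$ to contain no offspring.

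3). *The drift for $z\le0.6$.* The value $\varphi(Xe^{-\hat\vartheta})$ vanishes off $F$ and is at most $2$ on $F$. Since $V=\ln\sigma+2\ln(1+k\varphi(z))$, (A.4) gives
$$E(V'-V)\le E\hat\vartheta+4kP(F)\le-c_*+O\big(a^2M(5/6)^M\big)\le-a^2/4.$$

4). *The drift for $z>0.6$.* The quantity $(X-e^{\hat\vartheta}/2)^+-(z-1/2)$ is at most $-0.1$ off $F$ and at most $2$ always. Its mean is thus at most $-1/20$, and $E\Delta\le E\hat\vartheta+a^2-b$. By (A.1) and (A.4),
$$E(V'-V)\le2\eta E\Delta-E\hat\vartheta\le-(1-\eta)E\hat\vartheta-\eta a^2.$$
For $z>2$ this is at most $-a^2/7$. For $z\le2$ we have $1-\eta=O(a)$ and $E\hat\vartheta\ge-c_*$, so it is at most $-a^2+O(a^3)$. This proves (4.7).
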